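\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Strong ISS for damped waves]{Strong input-to-state stability for damped waves without geometric control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study strong input-to-state stability (sISS) of the damped wave equation on a closed Riemannian manifold with a localized distributed input. We prove that every geodesic through the input region meets the damping region if and only if the system, and each of its strongly stable compact conservative perturbations, is sISS with respect to some Orlicz space. Suppose that this condition holds for the closure of the input region. Then the Young functions that serve for all smooth metrics are exactly those which dominate some $s|\log s|^{-N}$ near zero, whereas for an analytic metric the system is $L^p$-sISS for some $p>1$. For smooth damping the same condition gives $L^\infty$-sISS on the standard flat torus, but in negative curvature $L^\infty$-sISS with a nonzero input operator forces exponential stability. On the round two-sphere, with rotation invariant damping in a polar cap of radius $r_a$ and input in a polar cap of radius $r_b$, the threshold for $L^\infty$-sISS is set by tunnelling and lies at $r_b=r_a^2$.
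\end{abstract}

\maketitle

\section{Introduction}

\emph{Input-to-state stability (ISS)}, introduced by Sontag \cite{So}, bounds the state of a control system by a fading contribution of the initial value and a contribution of the input. For linear systems on Banach spaces it entails exponential stability, and its relation to integral ISS is now understood \cite{JNPS,APS}. \emph{Strong ISS (sISS)}, due to Mironchenko and Wirth \cite{MW}, requires only strong stability. Nabiullin and Schwenninger \cite{NS} characterized it by infinite-time admissibility and showed that sISS with respect to an Orlicz space implies strong integral ISS. They also showed that in this setting the choice of input norm matters even for bounded input operators. This raises the question of which equations are sISS, and for which norms. Criteria are known for diagonal systems \cite{JPPRS,Wak} and for analytic semigroups \cite{JSZ}, and the energy balance gives an $L^2$ estimate if the input enters through the damper.

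We take up this question for the standard example of a strongly stable system, the damped wave equation
\begin{equation}\label{eq:wave}
\partial_t^2w-\Delta w+a\,\partial_tw=b\,u
\end{equation}
on a compact connected Riemannian manifold $M$ without boundary. Here $a\ge0$ and $b$ are continuous, $\omega=\{a>0\}$ is nonempty and $u(t)\in L^2(M)$. We call a subset of $M$ \emph{controlled} if every geodesic that meets it also meets $\omega$, in the future or in the past. The system is exponentially stable precisely when $M$ itself is controlled. This is the geometric control condition \cite{RT,BLR,Leb}. Without it, smooth solutions may decay only logarithmically \cite{Leb}, and regularity of the input is of little help. What matters is the position of the input.

We show that $\{b\ne0\}$ is controlled if and only if \eqref{eq:wave}, and each of its strongly stable compact conservative perturbations, is sISS with respect to some Orlicz space, Theorem \ref{thm:geo}. If all geodesics missing $\omega$ are recurrent, as on flat tori and round spheres, the perturbations can be left out of this statement.

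When $\supp b$ is controlled, we can say which Orlicz spaces occur. Every Young function with $\Phi(s)\ge s|\log s|^{-N}$ near zero, for some $N$, will do, Theorem \ref{thm:log}. Every other Young function fails for some smooth metric on the two-sphere, Theorem \ref{thm:counter}. Thus Orlicz spaces cannot be replaced by $L^p$ spaces with $p>1$, even for this classical equation. For analytic metrics, however, the system is $L^p$-sISS for some $p>1$, with no further assumption on $a$ and $b$, Theorem \ref{thm:analytic}. The reason is that the energy on a compact controlled set depends H\"older continuously on the observation in $\omega$, although the whole state may depend on it only logarithmically.

For bounded inputs the answer depends on the geometry. Let $a$ be smooth and $b\not\equiv0$. In negative curvature, $L^p$-sISS for some $p>2$ forces exponential stability, Theorem \ref{thm:neg}. On the standard flat torus, $L^\infty$-sISS holds whenever $\supp b$ is controlled, Theorem \ref{thm:torus}. On the round two-sphere, for rotation invariant $a$ and polar caps $\omega$ and $\{b\neq0\}$ of radii $r_a$ and $r_b$, the threshold for $L^p$-sISS with $p\ge2$ is $r_b=r_a^{2-2/p}$, Theorem \ref{thm:sphere}. For $p>2$ this threshold is invisible to geometric optics.

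The closest earlier work known to us is that of Dehman, Ervedoza and Zuazua \cite{DEZ}. They use the same kind of relative condition to observe waves whose initial data are supported in a given subdomain. We need estimates for arbitrary states, because the solution does not stay in the input region. In scattering theory it is known that resolvent bounds improve when they are cut off away from the trapped set \cite{CV,DV}, and that a one-sided cutoff may not be enough \cite{DDZ}. Logarithmic stability of unique continuation for waves is treated in \cite{John,LL19}. Our H\"older estimate is a quantitative form of the propagation of analytic singularities, and it uses restrictions of eigenfunctions to complexified geodesics, as in \cite{Z14}. That infinite-time admissibility is sensitive to compact perturbations was shown in \cite{Sch}.

Section \ref{sec:2} fixes the setting and reduces sISS to an estimate for undamped waves. The theorems are proved in Section \ref{sec:3}.

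\section{Admissibility and stability of damped waves}\label{sec:2}

Let $M$, $a$, $b$ and $\omega$ be as above, with $b$ real, smooth metric $g$ and $n=\dim M\ge2$. Geodesics have unit speed and are defined on $\R$. A geodesic $\gamma$ is \emph{undamped} if it misses $\omega$, and \emph{recurrent} if $\gamma(t_k)\to\gamma(0)$ for some $t_k\to\infty$. We write $\Lambda=\sqrt{-\Delta}$ and call its eigenvalues frequencies. Positive constants $c,C$ may change from line to line.

Let $U=L^2(M)$ and $X=(H^1(M)/\mathbb C)\times L^2(M)$, with $\|(w,v)\|^2=\|\nabla w\|^2+\|v\|^2$. Put
\[
V(w,v)=v,\quad iH(w,v)=(v,\Delta w),\quad D=V^*\sqrt a,\quad B=V^*b,\quad A=iH-DD^*.
\]
Then \eqref{eq:wave} is the system $\Sigma(A,B)$ given by $\dot x=Ax+Bu$. The operator $H$ is self-adjoint with compact resolvent. Its kernel is spanned by $(0,1)$. Its eigenvectors for $\lambda\ne0$ are $(f/(i\lambda),f)$ with $\Lambda f=|\lambda|f$. If the spectrum of $x$ with respect to $H$ lies in $\pm[0,\infty)$, then
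\begin{equation}\label{eq:half}
Ve^{itH}x=e^{\pm it\Lambda}Vx,\qquad \|x\|\le\sqrt2\,\|Vx\|.
\end{equation}

For a compact self-adjoint operator $K$ on $X$, let $S_K(t)=e^{it(H+K)}$ and let $T_K$ be the contraction semigroup generated by $A+iK$. We omit the index when $K=0$. As the resolvent is compact, $T_K$ is strongly stable if and only if $\ker D^*$ contains no eigenvector of $H+K$, see \cite[Sec.~V.2]{EN}.

We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Egorov's theorem}, see e.g.\ \cite{LL16}. For $\chi\in C^\infty(M)$ and $\tau>0$, the operators $\int_{-\tau}^\tau e^{\mp it\Lambda}\chi e^{\pm it\Lambda}\,dt$ are pseudodifferential of order zero. Their principal symbol at $(y,\xi)$ is $\int_{-\tau}^\tau\chi(\gamma(t))\,dt$, where $\gamma$ is the geodesic starting at $y$ in the direction $\xi$.
\item\label{F2} \emph{Beams} \cite{Ral,Leb,LL16}. For each geodesic $\gamma$ there are unit vectors $x_k\rightharpoonup0$ with spectrum in $(0,\infty)$ such that $\|\chi VS(t)x_k\|^2\to\frac12|\chi(\gamma(t))|^2$ for all $\chi\in C(M)$ and $t\in\R$. If $a$ is smooth, then also $\|\chi VT(t)x_k\|^2\to\frac12|\chi(\gamma(t))|^2\exp(-\int_0^ta(\gamma(s))\,ds)$ for $t\ge0$.
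\item\label{F3} \emph{The spectral inequality} \cite{JL}. If $f$ is a sum of eigenfunctions with frequencies at most $\mu$, then $\|f\|\le Ce^{C\mu}\|\sqrt af\|$.
\end{enumerate}
By \ref{F3}, $T$ is strongly stable.

A \emph{Young function} is a function $\Phi(s)=\int_0^s\varphi$, where $\varphi\ge0$ is right-continuous, nondecreasing, unbounded and vanishes precisely at $0$. The space $E_\Phi(0,t;U)$ is the closure of $L^\infty(0,t;U)$ in the norm $\inf\{k>0:\int_0^t\Phi(\|u(s)\|/k)\,ds\le1\}$. Below, $Z$ stands for $E_\Phi$ or $L^p$.

\begin{definition}
A system is \emph{$Z$-sISS} if its mild solutions satisfy
\[
\|x(t)\|\le\beta(x(0),t)+\mu(\|u\|_{Z(0,t;U)}),\qquad t\ge0,
\]
where $\beta(x_0,\cdot)$ decreases to zero for each $x_0$, and $\mu$ is continuous and increasing with $\mu(0)=0$.
\end{definition}

By \cite[Prop.~2.7]{NS}, this is equivalent to strong stability together with infinite-time $Z$-admissibility, that is, $\|x(t)\|\le C\|u\|_{Z(0,t;U)}$ for $x(0)=0$ with $C$ independent of $t$. We work with the dual form of this condition. The map $J(w,v)=(-w,v)$ is unitary, with $VJ=V$ and $JHJ=-H$. Hence $T_{K'}(t)^*=JT_K(t)J$ for $K'=-JKJ$. The involution $K\mapsto K'$ preserves the norm and strong stability. If $T_K$ is strongly stable, it follows that $\Sigma(A+iK',B)$ is $Z$-sISS if and only if
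\begin{equation}\label{eq:dual}
c_Z(K):=\sup\int_0^t\rho(s)\|B^*T_K(s)x\|\,ds<\infty,
\end{equation}
the supremum being taken over $t>0$, $\|x\|\le1$ and $\rho\ge0$ with $\|\rho\|_{Z(0,t)}\le1$. In particular, $\Sigma(A,B)$ is $L^p$-sISS if and only if $x\mapsto B^*T(\cdot)x$ is bounded from $X$ to $L^{p'}(0,\infty;U)$, where $1/p+1/p'=1$. This always holds for $p=1$, and it passes from any $p$ to all smaller ones.

We measure what the damper sees of an undamped wave by the seminorm
\[
[x]_K=\Big(\int_\R\|D^*S_K(s)x\|^2\,\frac{ds}{(1+s^2)^2}\Big)^{1/2},\qquad [x]=[x]_0.
\]

\begin{lemma}\label{lem:semi}
Let $x\in X$, and let $f\in C^\infty(\R)$ be bounded together with $f'$ and $f''$.
\begin{enumerate}[label=(\roman*)]
\item $\int_0^\infty[T_K(t)x]_K^2\,dt\le C\|x\|^2$.
\item $[f(H)x]\le C\|f\|_{W^{2,\infty}}[x]$.
\item If $\mu\ge1$ and $\supp f\subset[-2\mu,2\mu]$, then $\|D^*f(H)x\|\le C\mu\|f\|_{W^{2,\infty}}[x]$.
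\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the energy identity, $y(t)=\|D^*T_K(t)x\|$ satisfies $\|y\|_{L^2(0,\infty)}\le\|x\|$. Fix $s\in\R$. For $t\ge\max\{0,-s\}$, Duhamel's formula gives
\[
\|D^*S_K(s)T_K(t)x\|\le y(t+s)+\|D\|^2\Big|\int_0^sy(t+r)\,dr\Big|.
\]
The remaining $t\ge0$ form an interval of length at most $|s|$. Hence
\[
\int_0^\infty\|D^*S_K(s)T_K(t)x\|^2\,dt\le C(1+s^2)\|x\|^2,
\]
and we integrate against $(1+s^2)^{-2}ds$.

(ii) Up to a constant, $[x]$ is the norm in $H^{-2}(\R;U)$ of the Fourier transform of $D^*S(\cdot)x$. Replacing $x$ by $f(H)x$ multiplies this transform by $f$.

(iii) Put $z=f(H)x$. Sobolev's inequality on $(0,1)$ gives $\|D^*z\|\le C([z]+[Hz])$. Now apply (ii) to $f$ and to $\lambda\mapsto\lambda f(\lambda)$.
\end{proof}

\begin{proposition}\label{prop:gain}
Suppose that for each $\eta\in(0,1]$ there is $h(\eta)<\infty$ such that
\begin{equation}\label{eq:cond}
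\|B^*x\|\le\eta+h(\eta)[x]_K,\qquad\|x\|\le1.
\end{equation}
Let $\Phi_0(s)=\min\{\|B\|s,\ \inf_\eta(\eta s+h(\eta)^2s^2)\}$. Then $c_{E_\Phi}(K)<\infty$ for every Young function $\Phi$ with $\Phi_0\le C\Phi$ near zero, and such a Young function exists.
\end{proposition}

\begin{proof}
Since $\Phi(s)/s$ is positive and nondecreasing, $\Phi_0\le C\Phi$ holds on all of $[0,\infty)$ with a larger constant. For $\|x\|\le1$, \eqref{eq:cond} gives
\[
\rho(s)\|B^*T_K(s)x\|\le\Phi_0(\rho(s))+[T_K(s)x]_K^2.
\]
The first claim now follows from Lemma \ref{lem:semi}(i). The function $\Phi_0(r)/r$ is concave, nondecreasing and tends to $0$ as $r\to0$. So $\Phi(s)=\int_0^s\big(\Phi_0(2r)/(2r)+r\big)\,dr$ is a Young function, and $\Phi\ge\Phi_0/2$.
\end{proof}

\section{Main results}\label{sec:3}

We begin with the geometric characterization. The high frequencies are handled by a standard consequence of Egorov's theorem.

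\begin{lemma}\label{lem:high}
If $\supp b$ is controlled, then for every $N$,
\[
\|B^*x\|\le C[x]+C_N\|(1+|H|)^{-N}x\|,\qquad x\in X.
\]
\end{lemma}

\begin{proof}
By compactness there are $\tau>0$ and a smooth $\chi$ with $0\le\chi\le a$ such that the operators $Q_\pm$ in \ref{F1} are elliptic over $\supp b$. A parametrix gives
\[
\|bf\|\le C\|Q_\pm f\|+C_N\|f\|_{H^{-N}},\qquad\text{where}\quad\|Q_\pm f\|\le C\int_{-\tau}^\tau\|\sqrt a\,e^{\pm it\Lambda}f\|\,dt.
\]
By \eqref{eq:half} this proves the claim when the spectrum of $x$ has one sign. In general, take a smooth $f_+$ that equals $1$ on $[0,\infty)$ and $0$ up to the largest negative eigenvalue of $H$. Write $x=f_+(H)x+(1-f_+)(H)x$ and use Lemma \ref{lem:semi}(ii).
\end{proof}

\begin{theorem}\label{thm:geo}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The set $\{b\neq0\}$ is controlled.
\item For every compact self-adjoint $K$ for which $T_K$ is strongly stable, there is a Young function $\Phi$ such that $\Sigma(A+iK,B)$ is $E_\Phi$-sISS.
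\item For some $\eps>0$, the conclusion of (ii) holds for all such $K$ with $\|K\|\le\eps$.
\end{enumerate}
If every undamped geodesic is recurrent, they are also equivalent to the following.
\begin{enumerate}[label=(\roman*),start=4]
\item $\Sigma(A,B)$ is $E_\Phi$-sISS for some Young function $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:dual} we may replace the sISS property by $c_{E_\Phi}(K)<\infty$ throughout. Clearly (ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

Assume (i) and let $T_K$ be strongly stable. If \eqref{eq:cond} fails for some $\eta$, there are $x_k$ in the unit ball with $\|B^*x_k\|>\eta$ and $[x_k]_K\to0$. We may assume $x_k\rightharpoonup x$. Then $[x]_K=0$, so $T_K(t)x=S_K(t)x$, and strong stability gives $x=0$. The operators $S_K(s)-S(s)$ are compact by Duhamel's formula. Hence $[x_k]\to0$ by dominated convergence. Choose a continuous $\tilde b$ with compact support in $\{b\ne0\}$ and $\|b-\tilde b\|_\infty\le\eta/2$. Lemma \ref{lem:high} gives $\tilde bVx_k\to0$, a contradiction. Thus (ii) follows from Proposition \ref{prop:gain}.

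For the converse implications we use two observations. If $c_{E_\Phi}(K)<\infty$ and $E\subset[0,\infty)$ is bounded and measurable, then
\begin{equation}\label{eq:test}
\sup_{\|x\|\le1}\int_E\|B^*T_K(t)x\|\,dt\le\frac{c_{E_\Phi}(K)}{\Phi^{-1}(1/|E|)}=o(|E|)\qquad(|E|\to\infty).
\end{equation}
Moreover, by Duhamel's formula,
\begin{equation}\label{eq:duh}
\|T_K(t)x-S_K(t)x\|\le\|D\|\int_0^t\|D^*S_K(s)x\|\,ds.
\end{equation}
Suppose that (i) fails. Let $\gamma$ be undamped with $b(\gamma(0))\ne0$, and take $x_k$ from \ref{F2}. Then $D^*S(t)x_k\to0$ for all $t\in\R$.

If $\gamma$ is recurrent, there are bounded sets $E$ of arbitrarily large measure on which $|b\circ\gamma|\ge|b(\gamma(0))|/2$. By \eqref{eq:duh} and \ref{F2}, $\int_E\|B^*T(t)x_k\|\,dt\to2^{-1/2}\int_E|b\circ\gamma|$. This contradicts \eqref{eq:test}, so (iv) fails.

In general we make the beam recur by moving the eigenvalues slightly, in the spirit of Berg's technique \cite{Berg}. Put $4\eta=2^{-1/2}\int_0^1|b\circ\gamma|$. Fix $j\ge1$ and $0<\delta\le\min\{1,\eps,\eta/\|B\|\}$. Along a subsequence, the spectral measures of the $x_k$, taken modulo $\delta$, converge weakly to a measure $\nu$ on $\R/\delta\Z$. Choose $\lambda_0$ that is not an atom of $\nu$. Let $\kappa$ be $\delta$-periodic with $\kappa(\lambda)=\lambda_0-\lambda$ on $[\lambda_0,\lambda_0+\delta)$, and put $\tilde S(t)=e^{it(H+\kappa(H))}$. Then $\tilde S(2\pi/\delta)$ is a multiple of the identity.

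For fixed $t$, the function $e^{it\kappa}$ is continuous $\nu$-almost everywhere. For each $\delta$-periodic trigonometric polynomial $P$ we therefore have
\[
\|(e^{it\kappa}-P)(H)x_k\|\to\|e^{it\kappa}-P\|_{L^2(\nu)},
\]
and the limit can be made arbitrarily small. Since $P(H)$ is a linear combination of operators $S(s)$, we also have $D^*S(t)P(H)x_k\to0$. Hence $D^*\tilde S(t)x_k\to0$ for all $t$. Furthermore $\|\tilde S(t)-S(t)\|\le\delta$ on $[0,1]$, so $\liminf_k\int_0^1\|B^*\tilde S(t)x_k\|\,dt\ge3\eta$.

Let $E_j=\bigcup_{l=0}^{j-1}(2\pi l/\delta+[0,1])$. Since $x_k\rightharpoonup0$, truncating $x_k$ for large $k$ gives a unit vector $y_j$ with
\[
\int_{E_j}\|B^*\tilde S(t)y_j\|\,dt\ge2\eta j,\qquad\|B\|\|D\|\int_0^{\sup E_j}\|D^*\tilde S(t)y_j\|\,dt\le\eta,
\]
whose spectrum lies in a compact interval $I_j$ as far to the right as we wish. We do this for $j=1,2,\dots$, with $\delta=\delta_j\to0$, $\kappa=\kappa_j$ and disjoint intervals $I_j\subset[j+1,\infty)$. Then $K=\sum_j(1_{I_j}\kappa_j)(H)$ is compact and self-adjoint, and $\|K\|\le\eps$. Each eigenvector of $H+K$ is a finite sum of eigenvectors of $H$ with eigenvalues of one sign. So $T_K$ is strongly stable by \eqref{eq:half} and \ref{F3}. Finally, \eqref{eq:duh} gives $\int_{E_j}\|B^*T_K(t)y_j\|\,dt\ge\eta|E_j|$. By \eqref{eq:test}, (iii) fails.
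\end{proof}

Next we ask which Young functions are possible. Fix $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$, and write $\zeta_\mu=\zeta(H/\mu)$ for $\mu\ge1$. If $\supp b$ is controlled, Lemmas \ref{lem:high} and \ref{lem:semi}(ii) give
\begin{equation}\label{eq:high}
\|B^*(1-\zeta_\mu)x\|\le C[x]+C_N\mu^{-N},\qquad\|x\|\le1.
\end{equation}

\begin{theorem}\label{thm:log}
Let $\supp b$ be controlled, and let $\Phi$ be a Young function such that
\begin{equation}\label{eq:L}
\Phi(s)\ge s|\log s|^{-N}\quad\text{for some $N\ge1$ and all small $s>0$}.
\end{equation}
Then $\Sigma(A,B)$ is $E_\Phi$-sISS.
\end{theorem}

\begin{proof}
By \ref{F3} and Lemma \ref{lem:semi}(iii), $\|B^*\zeta_\mu x\|\le Ce^{C\mu}[x]$. Together with \eqref{eq:high} this gives \eqref{eq:cond} with $h(\eta)=C\exp(C\eta^{-1/N})$. Choosing $\eta$ as a large multiple of $|\log s|^{-N}$, we get $\Phi_0(s)\le Cs|\log s|^{-N}+Cs^{3/2}$ for small $s$. Proposition \ref{prop:gain} applies.
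\end{proof}

For analytic metrics, the exponential loss in \ref{F3} can be traded for a H\"older exponent on controlled sets.

\begin{lemma}\label{lem:cluster}
Let $(M,g)$ be real analytic and let $F\subset M$ be compact and controlled. There are $C,m,\theta>0$ with the following property. If $\lambda\ge0$, $0<\delta\le1$, and $f$ is a sum of eigenfunctions with frequencies in $[\lambda-\delta,\lambda+\delta]$ and $\|f\|\le1$, then
\[
\sup_F|f|\le C(1+\lambda)^m\big(\|\sqrt af\|+\delta\big)^\theta.
\]
\end{lemma}

\begin{proof}
We write $P$ for varying quantities of the form $C(1+\lambda)^m$, and $\eps=\|\sqrt af\|+\delta$. Since $|f|\le P$ on $M$, we may assume $\eps\le1$.

We use the following facts on Grauert tubes, see \cite{BdM} and \cite[Cor.~3, (7) and Sec.~1]{Z12}. For small $\tau>0$, the map $(y,\xi)\mapsto\exp_y(i\xi)$ identifies $\{(y,\xi)\in TM:|\xi|\le\tau\}$ with a neighbourhood of $M$ in its complexification. Geodesics extend holomorphically to $|\im z|\le\tau$, with $\gamma(t+i\sigma)=\exp_{\gamma(t)}(i\sigma\dot\gamma(t))$. A normalized eigenfunction with frequency $\lambda_j$ extends holomorphically to the tube and is bounded there by $C(1+\lambda_j)^{n+1}e^{\tau\lambda_j}$.

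Let $f_1=(\Delta+\lambda^2)f$. By Weyl's law, $|f|\le Pe^{\tau\lambda}$ and $|f_1|\le P\delta e^{\tau\lambda}$ on the tube. On $M$ the same bounds hold without the exponential. The three lines theorem along complexified geodesics gives
\begin{equation}\label{eq:tube}
|f(\exp_yi\xi)|\le Pe^{\lambda|\xi|},\qquad|f_1(\exp_yi\xi)|\le P\delta e^{\lambda|\xi|}\qquad(|\xi|\le\tau).
\end{equation}

We first carry smallness from $\omega$ to the imaginary fibres over $F$. By compactness there are $L,l>0$ and a compact $\omega'\subset\omega$ such that each geodesic with $\gamma(0)\in F$ stays in $\omega'$ during some subinterval of $[-L,L]$ of length $l$. Interpolation between $L^2$ and $H^{2n}$ gives $\sup_{\omega'}|f|\le P\eps^{1/2}$. So $e^{i\lambda z}f(\gamma(z))$ is bounded by $P$ on the strip $0\le\im z\le\tau$ and by $P\eps^{1/2}$ on that subinterval. Let $\sigma\in(0,\tau)$ be a small constant, to be fixed below independently of $f$ and $\lambda$. The two constants theorem gives $\theta\in(0,1)$ such that
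\begin{equation}\label{eq:shell}
|f(\exp_yi\xi)|\le P\eps^\theta e^{\lambda|\xi|}\qquad(y\in F,\ \sigma/2\le|\xi|\le\sigma).
\end{equation}

We now return from the fibre to its base point $y\in F$. In normal coordinates at $y$, the metric extends holomorphically to a complex ball, with radius and bounds independent of $y$. With $\kappa=(\det g)^{1/4}$ we have $\kappa\Delta\kappa^{-1}=\partial_jg^{jk}\partial_k-q$ for a uniformly bounded function $q$. Hence $v(\xi)=(\kappa f)(i\xi)$ and $v_1(\xi)=(\kappa f_1)(i\xi)$ satisfy
\[
-\operatorname{div}(G\nabla v)+(\lambda^2-q(i\xi))v=v_1\qquad(\xi\in\R^n,\ |\xi|\le\sigma),
\]
where $G(\xi)=(g^{jk}(i\xi))$. The matrix $G$ is complex symmetric with $G(0)=I$. By analytic continuation of the Gauss lemma, $G(\xi)\xi=\xi$.

Let $\phi(r)=\chi(r)e^{-\lambda r}$, where $\chi$ is smooth, $\chi=1$ on $[0,\sigma/2]$ and $\chi(\sigma)=0$. Put $W=\phi(|\xi|)v$. We multiply the equation by $\phi^2\bar v$ and integrate over the ball. Since $G\nabla\phi=\nabla\phi$, the real part reads
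\[
\re\int\big(G\nabla W\cdot\nabla\overline W-q(i\xi)|W|^2\big)=\int(\phi'^2-\lambda^2\phi^2)|v|^2+\re\int\phi v_1\overline W.
\]
We fix $\sigma$ so small that, by Poincar\'e's inequality, the left side is at least $\|W\|_{L^2}^2$. The factor $\phi'^2-\lambda^2\phi^2$ vanishes for $|\xi|\le\sigma/2$ and is at most $Pe^{-2\lambda|\xi|}$ elsewhere. By \eqref{eq:tube} and \eqref{eq:shell}, the right side is at most $P\eps^{2\theta}+P\delta\|W\|_{L^2}$. Thus $\|W\|_{L^2}\le P\eps^\theta$.

For $|\xi|\le c/(1+\lambda)$ we have $|v|\le C|W|$, and $|\nabla v|\le P$ by \eqref{eq:tube} and Cauchy's estimates. Averaging over the ball of radius $r=c\eps^{\theta/n}/(1+\lambda)$, we obtain
\[
|f(y)|=|v(0)|\le Pr+Cr^{-n/2}\|W\|_{L^2}\le P\eps^{\theta/n}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:analytic}
Let $(M,g)$ be real analytic and let $\supp b$ be controlled. Then there is $\vartheta\in(0,1)$ such that
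\begin{equation}\label{eq:holder}
\|B^*x\|\le C\|x\|^{1-\vartheta}[x]^\vartheta,\qquad x\in X.
\end{equation}
The system $\Sigma(A,B)$ is $L^p$-sISS for $1\le p\le2/(2-\vartheta)$.
\end{theorem}

\begin{proof}
Let $\|x\|=1$. We may assume $[x]\le1$, and $[x]>0$ by strong stability. Take $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$ and $\sum_{k\in\Z}\psi(\cdot-k)=1$. For $\mu\ge1$ and $0<\delta\le1$ put $x_k=\psi(H/\delta-k)\zeta_\mu x$.

By Weyl's law, at most $C\mu^n$ of the $x_k$ are nonzero. For these, the frequencies of $Vx_k$ lie within $\delta$ of $|k|\delta\le3\mu$. Lemma \ref{lem:semi}(iii) gives $\|\sqrt aVx_k\|\le C\mu\delta^{-2}[x]$. We apply Lemma \ref{lem:cluster} to each $Vx_k$ and add \eqref{eq:high}. For some $m_1\ge1$ this yields
\[
\|B^*x\|\le C[x]+C\mu^{-1}+C\mu^{m_1}\big(\delta^{-2}[x]+\delta\big)^\theta.
\]
The choice $\delta=[x]^{1/3}$ and $\mu=[x]^{-\theta/(6m_1)}$ proves \eqref{eq:holder}. By Lemma \ref{lem:semi}(i), $x\mapsto B^*T(\cdot)x$ is then bounded into $L^{2/\vartheta}(0,\infty;U)$.
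\end{proof}

We next show that analyticity cannot be dropped and that \eqref{eq:L} is optimal. The idea is to let a trapped wave emit a weak beam, which crosses the input region and is absorbed again before it reaches the damper. Smooth metrics near the round one with specially designed eigenfunctions were recently built for another purpose in \cite{OAI}.

On the unit sphere $S^2\subset\R^3$ we use Mercator coordinates
\[
y=(r\cos\varphi,r\sin\varphi,\tanh s),\qquad r=r(s)=1/\cosh s.
\]
The round metric is $g_0=r^2(ds^2+d\varphi^2)$, and $\Delta_0$ denotes its Laplacian. Let
\[
\Gamma=\{y_3=0\}\cup\{y_2=0,\ y_3\ge0\}
\]
be the equator together with a half great circle through the north pole $e_3$. Put $\nu=m(m+1)$ and $v_m=\re(y_1+iy_2)^m$. Then $(\Delta_0+\nu)v_m=0$ and $|\nabla v_m|\le m$.

\begin{lemma}\label{lem:beam}
For large $m$ there are real $w_m\in C^\infty(S^2)$ such that, with $f_m=(\Delta_0+\nu)w_m$, the following hold.
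\begin{enumerate}[label=(\roman*)]
\item $\|w_m\|_{C^k}\le C_km^{k+1}$ for all $k$, and $|v_m|\ge1/4$ on $\supp f_m$.
\item $f_m$ is exponentially small in $m$ on compact sets that miss $\pm e_1$, and $w_m$ is exponentially small on compact sets that miss $\Gamma$.
\item For each neighbourhood $O$ of $e_3$, $\|w_m\|_{L^2(O)}\ge c/m$ for large $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ be arc length measure on the equator, and $W_0=1_{\{y_3>0\}}\im(y_1+iy_3)^m$. Then $(\Delta_0+\nu)W_0=m\cos^{m-1}\varphi\;\ell$. Choose a smooth real $\pi$-periodic function $\beta$ with mean $1$, supported in $\{|\cos|\ge1/2\}$, and expand
\[
m(\beta(m\varphi)-1)\cos^{m-1}\varphi=\sum_kd_ke^{ik\varphi}.
\]
The Fourier spectrum of $\beta(m\varphi)-1$ lies in $2m\Z\setminus\{0\}$. The coefficients of $\cos^{m-1}\varphi$ are binomial probabilities, supported in $|k|<m$, with total mass at most $2e^{-m/8}$ on $|k|\ge m/2$. Hence
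\[
d_k=0\ \text{ for }|k|\le m,\qquad\sum_k|d_k|\le Cm,\qquad\sum_{|k|\le3m/2}|d_k|\le Cme^{-m/8}.
\]
For $|k|>m$, let $G_k$ be the bounded solution of $-G''+(k^2-\nu r^2)G=\delta_0$ on $\R$. Since $k^2-\nu\ge1$, the maximum principle gives $0\le G_k(s)\le\exp(-\sqrt{k^2-\nu}\,|s|)$. So $W_1=-\sum_kd_kG_k(s)e^{ik\varphi}$ is real, bounded by $Cm$, and exponentially small away from the equator. The poles are removable singularities, and therefore
\[
(\Delta_0+\nu)(W_0+W_1)=m\beta(m\varphi)\cos^{m-1}\varphi\;\ell.
\]

Let $w_m$ be the spherical convolution of $W_0+W_1$ with a standard nonnegative radial mollifier of radius $1/(4m)$. This operation commutes with $\Delta_0$. On the support of the measure above we have $|v_m|\ge1/2$, and (i) and (ii) follow. Within distance $\pi/m$ of $e_3$ there is a point where $|W_0|=1$. As $|\nabla W_0|\le m$, we get $|w_m|\ge1/4$ on the disc of radius $1/(4m)$ around this point. This proves (iii).
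\end{proof}

\begin{theorem}\label{thm:counter}
Let $M=S^2$. Let $\omega$ be an open cap around the south pole, smaller than a hemisphere, and let $\{b\ne0\}$ be a strictly smaller open cap around the north pole. Let $\Phi$ be a Young function that does not satisfy \eqref{eq:L}. Then every $C^\infty$-neighbourhood of $g_0$ contains a smooth metric for which $\supp b$ is controlled but $\Sigma(A,B)$ is not $E_\Phi$-sISS. It also contains one for which $\supp b$ is controlled and $\Sigma(A,B)$ is $L^p$-sISS for no $p>1$.
\end{theorem}

\begin{proof}
Each great circle through a point of $\supp b$ passes through the antipodal point, which lies in $\omega$. By compactness, $\supp b$ remains controlled for all metrics near $g_0$. Fix $k\ge2$ and a small $\eps>0$. We construct $g=(1+q)g_0$ with $q=\sum_jq_j$, where the $q_j$ are smooth and real, $\|q_j\|_{C^{j+k}}\le\eps2^{-j}$ and $\supp q_j\cap\Gamma=\emptyset$. Note that $\Delta_g=(1+q)^{-1}\Delta_0$.

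Suppose that $q_1,\dots,q_{j-1}$ have been chosen. Take a rotation $R$ close to the identity such that $R\Gamma$ misses $\overline\omega$ and the supports of these functions, $b(Re_3)\ne0$, and $\pm Re_1\notin\Gamma$. Let $\chi$ be a smooth real cutoff that equals $1$ near $\pm Re_1$ and is supported off $\Gamma$. Let $v,w,f$ be the functions $v_m,w_m,f_m$ rotated by $R$. With $N=j+k+2$ and $m$ large, put
\[
\psi=v+m^{-N}w,\qquad q_j=-\frac{m^{-N}\chi f}{\nu\psi}.
\]
We have $|\psi|\ge1/8$ near $\supp f$. So $q_j$, extended by zero, is smooth, and $\|q_j\|_{C^{j+k}}\le C/m$. Moreover,
\[
(\Delta_0+\nu(1+q))\psi=m^{-N}(1-\chi)f+\nu\sum_{i<j}q_i\psi+\nu\sum_{i>j}q_i\psi.
\]
By Lemma \ref{lem:beam}, the first two terms on the right and $a\psi$ are $O(e^{-c_jm})$ for some $c_j>0$, and $\|b\psi\|\ge cm^{-N-1}$. Once $m$ is fixed, we require that all later choices satisfy $\nu\sum_{i>j}\|q_i\|_\infty\le e^{-c_jm}$. For the final metric, the state $x=(\psi/(i\sqrt\nu),\psi)$ then satisfies
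\[
\|x\|\le C,\qquad\|(A-i\sqrt\nu)x\|\le Ce^{-c_jm},\qquad\|B^*x\|\ge cm^{-N-1}.
\]
The constants depend on $j$, but not on $m$ or on the later choices. Since $\|T(t)x-e^{i\sqrt\nu t}x\|\le t\|(A-i\sqrt\nu)x\|$, it follows for large $m$ that
\[
\|B^*T(t)x\|\ge cm^{-N-1},\qquad0\le t\le e^{c_jm/2}.
\]

As \eqref{eq:L} fails, there are arbitrarily small $\sigma>0$ with $\Phi(\sigma)\le\sigma|\log\sigma|^{-N-2}$. Put $m=\lceil4|\log\sigma|/c_j\rceil$ and $L=|\log\sigma|^{N+2}/\sigma$. Then $L\le e^{c_jm/2}$, the function $\rho=\sigma1_{[0,L]}$ has norm at most $1$ in $E_\Phi$, and
\[
\int_0^L\rho(t)\|B^*T(t)x\|\,dt\ge c\sigma Lm^{-N-1}\ge c|\log\sigma|.
\]
We choose $\sigma=\sigma_j\le1/j$ so small that this exceeds $j\|x\|$ and that $q_j$ meets all the smallness requirements imposed so far. This completes the induction, and $c_{E_\Phi}(0)=\infty$.

For the last assertion, take $\Phi(s)=s\exp(-|\log s|^{1/2})$ near zero. For each finite $p>1$ we have $\sigma_j^p\le\Phi(\sigma_j)$ for large $j$. So the same functions $\rho$ are bounded in $L^p$, and also in $L^\infty$.
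\end{proof}

We turn to exponents $p\ge2$, and in particular to bounded inputs.

\begin{theorem}\label{thm:neg}
Let $M$ have negative sectional curvature, let $a$ be smooth and $b\not\equiv0$. For $2<p\le\infty$, the system $\Sigma(A,B)$ is $L^p$-sISS if and only if $T$ is exponentially stable. If $n=2$ and $\supp b$ is controlled, then the system is $L^2$-sISS.
\end{theorem}

\begin{proof}
Exponential stability implies $L^p$-sISS because $B$ is bounded. If $T$ is not exponentially stable, there is an undamped geodesic $\gamma_0$, by \cite{RT}. From any point there is a geodesic ray that is asymptotic to $\gamma_0$ in the universal cover. It approaches $\gamma_0$ exponentially fast, since the curvature is negative. As $a$ is Lipschitz, we obtain a geodesic $\gamma$ with $b(\gamma(0))\ne0$ and $\int_0^\infty a(\gamma(t))\,dt<\infty$.

Applying \ref{F2} to $t\mapsto\gamma(j+1-t)$, we find $\eta>0$ such that
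\[
\sup_{\|x\|\le1}\int_j^{j+1}\|B^*T(t)x\|\,dt>\eta,\qquad j=0,1,\dots.
\]
By duality there are inputs $u_j$ supported in $[j,j+1]$, with $\|u_j\|_\infty\le1$, such that $z_j=\int T(t)Bu_j(t)\,dt$ has norm at least $\eta$. By the parallelogram law, $\|\sum_{j<k}\pm z_j\|\ge\eta\sqrt k$ for suitable signs. The input $\sum_{j<k}\pm u_j$ has $L^p$-norm at most $k^{1/p}$. So $L^p$-sISS requires $p\le2$.

Now let $n=2$. By the energy decay theorem of Dyatlov, Jin and Nonnenmacher \cite{DJN}, $\|T(t)(1+|H|)^{-1}\|\le Ce^{-ct}$ for every smooth damping $a\not\equiv0$. Taking adjoints and conjugating with $J$ gives the same bound for $(1+|H|)^{-1}T(t)$. Lemmas \ref{lem:high} and \ref{lem:semi}(i) then show that $x\mapsto B^*T(\cdot)x$ is bounded into $L^2(0,\infty;U)$.
\end{proof}

\begin{theorem}\label{thm:torus}
Let $M=\R^n/2\pi\Z^n$ be flat and let $a$ be smooth. If $\supp b$ is controlled, then $\|T(t)B\|=O(t^{-k})$ for every $k$, and $\Sigma(A,B)$ is $L^p$-sISS for all $p\in[1,\infty]$. If $\{b\ne0\}$ is not controlled, then the system is $L^p$-sISS for no $p>1$.
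\end{theorem}

\begin{proof}
The second assertion follows from Theorem \ref{thm:geo}, since all geodesics are recurrent. For the first, note that a compact controlled set has a controlled neighbourhood. So we may replace $b$ by a smooth cutoff that equals $1$ on $\supp b$. We claim that
\begin{equation}\label{eq:linear}
\int_0^ta(y+s\theta)\,ds\ge ct-C\qquad(y\in\supp b,\ |\theta|=1,\ t\ge0).
\end{equation}
By compactness there are $L,r,c_0>0$ such that, for all such $y$ and $\theta$, we have $a\ge c_0$ on the ball of radius $r$ around $y+s_0\theta$ for some $|s_0|\le L$. Partition $M$ into $Q$ Borel sets of diameter less than $r$. One of them contains $s\theta$ for all $s$ in a set $E\subset[0,t]$ of measure at least $t/Q$. The set $(E-E)\cap[0,t]$ has at least the same measure, and $a(y+(s_0+s)\theta)\ge c_0$ for $s$ in this set. This proves \eqref{eq:linear}.

Let $\mathcal P=\partial_t^2-\Delta+a\partial_t$ and $N\ge1$. For $f=\sum_\xi\hat f(\xi)e^{i\xi\cdot y}\in L^2(M)$ put
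\[
w=\sum_{\xi\ne0}\sum_\pm\sum_{j=1}^N\hat f(\xi)\,e^{i(\xi\cdot y\pm|\xi|t)}(\pm i|\xi|)^{-j}c_j^\pm(t,y,\xi/|\xi|).
\]
Here $c_0^\pm=0$, and the amplitudes $c_j^\pm(t,y,\theta)$ solve
\[
(2\partial_t\mp2\theta\cdot\nabla+a)c_j^\pm=-\mathcal Pc_{j-1}^\pm.
\]
Their initial values are determined by the following conditions at $t=0$:
\[
c_j^++(-1)^jc_j^-=0,\qquad c_j^++\partial_tc_{j-1}^+-(-1)^j(c_j^-+\partial_tc_{j-1}^-)=\delta_{j1}b.
\]
Then $w(0)=0$. In $\mathcal Pw$ and $\partial_tw(0)-bf$, only terms with the factor $|\xi|^{-N}$ remain, apart from the smooth term $-b\hat f(0)$.

By induction on $j$,
\[
c_j^\pm(t,y\mp t\theta,\theta)=\exp\Big(-\frac12\int_0^ta(y\mp s\theta)\,ds\Big)d_j^\pm(t,y,\theta),
\]
where $d_j^\pm$ vanishes for $y\notin\supp b$ and its derivatives in $(t,y)$ grow at most polynomially in $t$, uniformly in $\theta$. By \eqref{eq:linear}, all derivatives of $c_j^\pm$ in $(t,y)$ are $O(e^{-ct})$. An operator $f\mapsto\sum_\xi\hat f(\xi)e^{i\xi\cdot y}c(y,\xi)$ has norm at most $C\sup_\xi\|c(\cdot,\xi)\|_{C^{k+n+1}}$ on $H^k$, as one sees by expanding $c$ in a Fourier series in $y$. Therefore
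\[
\|(w,\partial_tw)(t)\|+\|\mathcal Pw(t)\|_{H^N}\le Ce^{-ct}\|f\|,\qquad\|\partial_tw(0)-bf\|_{H^N}\le C\|f\|.
\]

On the torus, $\|T(t)A^{-1}\|=O(t^{-1/2})$ for every nonempty $\omega$. This follows from \cite[Thm.~2.3]{AL} and the observability of the Schr\"odinger equation \cite{AM}. As $a$ is smooth, we get $\|T(t)(0,v)\|\le C(1+t)^{-N/2}\|v\|_{H^N}$. The identity
\[
T(t)Bf=(w,\partial_tw)(t)-T(t)(0,\partial_tw(0)-bf)-\int_0^tT(t-s)(0,\mathcal Pw(s))\,ds
\]
now gives $\|T(t)B\|=O(t^{-N/2})$. In particular, $\|T(\cdot)B\|$ is bounded and integrable.
\end{proof}

Finally, let $M$ be the round sphere $S^2$ and let $a$ be invariant under rotations about the vertical axis. Let $X_m$ be the space of states proportional to $e^{im\varphi}$. These spaces reduce $H$ and $A$. On $X_m$, the eigenvalues of $H$ are $\pm\sqrt{\ell(\ell+1)}$ with $\ell\ge|m|$. They are simple, with gaps at least $1$. For $0\le\varrho\le1$ and $s\ge0$ define the Agmon distance
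\[
d_\varrho(s)=\int_0^s(\varrho^2-r(s')^2)_+^{1/2}\,ds',\qquad\text{so that}\quad d_1(s)=\log(1/r(s)).
\]
We need two tunnelling estimates of the usual kind, uniformly through the turning point.

\begin{lemma}\label{lem:ode}
Fix $s_*>0$ and $\eps,\varrho_0\in(0,1)$. Let $\ell\ge\max\{|m|,1\}$ and $\varrho=|m|/\ell$. The constants below do not depend on $\ell$, $m$ or $z$.
\begin{enumerate}[label=(\roman*)]
\item If $y''=(m^2-\ell^2r^2+O(\ell))y$ on $\R$, then
\[
\sup_{[-\eps,s_*]}|y|\le C_\eps\exp\big(\ell d_\varrho(s_*)+\ell(s_*+4)\eps\big)\,\|y\|_{L^2(s_*,s_*+\eps)}.
\]
The exponential can be omitted if $r(s_*+\eps)\ge\varrho+\eps$.
\item Let $\phi(s)=\int_0^{\min\{|s|,s_*\}}(\varrho^2-r^2-\eps)_+^{1/2}$ and $\|(w,v)\|_\phi=\ell\|e^{\ell\phi}w\|+\|e^{\ell\phi}v\|$. If $\varrho\ge\varrho_0$, $\ell$ is large, $|\re z|\le1$ and $|\im z|\le\ell+2$, then
\[
\|x\|_\phi\le C_\eps\big(\|x\|+\|(z-A)x\|_\phi\big),\qquad x\in X_m\cap D(A).
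\]
Moreover, $\phi=\max\phi\ge d_\varrho(s_*)-s_*\sqrt\eps$ for $|s|\ge s_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $Q=r^2-\varrho^2$, $k=\max\{|Q|,\eps^2\}$ and $\mathcal E=\ell^2k|y|^2+|y'|^2$. The equation gives
\[
|\mathcal E'|\le\big(\ell(k-Q)/\sqrt k+C_\eps\big)\mathcal E.
\]
Here $(k-Q)/\sqrt k\le2(\varrho^2-r^2)_+^{1/2}+2\eps$, and $k-Q=0$ where $Q\ge\eps^2$. Gronwall's inequality compares $\mathcal E$ on $[-\eps,s_*]$ with its values on the middle third $I$ of $(s_*,s_*+\eps)$. It remains to use Caccioppoli's inequality $\int_I\mathcal E\le C_\eps\ell^2\|y\|^2_{L^2(s_*,s_*+\eps)}$.

(ii) Let $x=(w,v)$ and $(z-A)x=(f_1,f_2)$. Then $v=zw-f_1$ and
\[
-\Delta w+(z^2+az)w=F:=f_2+(z+a)f_1.
\]
Put $W=e^{\ell\phi}w$, multiply by $e^{2\ell\phi}\bar w$ and take real parts. Since $|\nabla W|^2\ge m^2r^{-2}|W|^2$ and $\re(z^2+az)\ge-\ell^2-C\ell$, we obtain
\[
\int_{S^2}\Big(\ell^2\,\frac{\varrho^2-r^2-\phi'^2}{r^2}-C\ell\Big)|W|^2\le\|e^{\ell\phi}F\|\,\|W\|.
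\]
The fraction is at least $\eps$ where $r^2\le\varrho^2-\eps$. Elsewhere it is at least $-1$, and $\phi=0$. For large $\ell$ it follows that $\ell\|W\|\le C_\eps(\ell\|w\|+\ell^{-1}\|e^{\ell\phi}F\|)$. As $\ell\|w\|\le\|\nabla w\|/\varrho_0$, the estimate follows. The last statement is clear.
\end{proof}

\begin{theorem}\label{thm:sphere}
Let $M$ be the round sphere $S^2$ and let $a$ be invariant under rotations about the vertical axis. Suppose that $\omega$ and $\{b\ne0\}$ are open polar caps, each around either pole and smaller than a hemisphere, whose boundary circles have Euclidean radii $r_a$ and $r_b$. Let $1<p\le\infty$. Then $\Sigma(A,B)$ is $L^p$-sISS if
\[
r_b<r_a^{\max\{1,\,2-2/p\}},
\]
and it is not $L^p$-sISS if the reverse strict inequality holds.
\end{theorem}

\begin{proof}
If $r_b>r_a$, an undamped great circle meets $\{b\ne0\}$, and Theorem \ref{thm:geo} excludes all $p>1$. If $r_b<r_a$, the stated inequality holds for some $p>2$. So it suffices to consider $p\ge2$. Let $q=p'\in[1,2]$, define $s_a,s_b>0$ by $r(s_a)=r_a$ and $r(s_b)=r_b$, and put $\alpha_0=\log r_b/(2\log r_a)$. The inequality in the theorem means $\alpha_0>1/q$. Constants $C$ inside exponentials will not depend on $\eps$.

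Suppose that $\alpha_0>1/q$, and fix $1/q<\alpha<\min\{\alpha_0,2\}$. We claim that
\begin{equation}\label{eq:res}
\|B^*(z-A)^{-2}\|\le C\sigma^{\alpha-2},\qquad0<\sigma=\re z\le1.
\end{equation}
It is enough to prove this on each $X_m$, uniformly in $m$, with $B^*$ replaced by $1_{\{|s|\ge s_b\}}V$. Let $R=(z-A)^{-1}$ on $X_m$. Let $e\in X_m$ be a unit eigenvector of $H$ whose eigenvalue $\pm\sqrt{\ell(\ell+1)}$ is nearest to $\im z$, and let $\Pi$ be the orthogonal projection onto its span. Then $|\im z|\le\ell+2$. For $x=Rf$ we have
\begin{gather*}
\|x-\Pi x\|\le2\|f\|+2\|D\|\|D^*x\|,\qquad\|D^*x\|^2\le\|f\|\|x\|,\\
\|D^*e\|\|\Pi x\|\le\|D^*x\|+\|D\|\|x-\Pi x\|.
\end{gather*}
Together these give $\|R\|\le C\|D^*e\|^{-2}$. In particular, $R$ is uniformly bounded for bounded $\ell$.

Now let $\ell$ be large, put $\varrho=|m|/\ell$ and fix $\varrho_0\in(r_b,r_a)$. We have $Ve=y(s)e^{im\varphi}$, where $y$ is even or odd and solves $y''=(m^2-\ell(\ell+1)r^2)y$. The damping is bounded below on the part of $\omega$ where $|s|\ge s_a+\eps$. Lemma \ref{lem:ode}(i) with $s_*=s_a+\eps$ therefore gives
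\[
\|R\|\le C_\eps\exp\big(2\ell(d_\varrho(s_a)+C\eps)\big).
\]
If $\varrho\le\varrho_0$ and $\eps$ is small, the exponential can be omitted, and the claim follows. If $\varrho\ge\varrho_0$, we apply Lemma \ref{lem:ode}(ii) twice with $s_*=s_b$ and use $\|R\|\le1/\sigma$. This yields
\begin{align*}
\|1_{\{|s|\ge s_b\}}VR^2\|&\le C_\eps+C_\eps e^{-\ell\max\phi}\|R\|^2\\
&\le C_\eps+C_\eps\sigma^{\alpha-2}\exp\big(-\ell(d_\varrho(s_b)-2\alpha d_\varrho(s_a)-C\sqrt\eps)\big).
\end{align*}
The quotient $d_\varrho'/d_1'=((\varrho^2-r^2)_+/(1-r^2))^{1/2}$ is nondecreasing in $s$, and hence so is $d_\varrho/d_1$. Thus $d_\varrho(s_b)\ge2\alpha_0d_\varrho(s_a)$, and
\[
d_\varrho(s_b)-2\alpha d_\varrho(s_a)\ge(1-\alpha/\alpha_0)\,d_{\varrho_0}(s_b)>0.
\]
Choosing $\eps$ small proves \eqref{eq:res}.

We pass to the time domain with Plancherel's theorem, as in \cite{Zw}. For $\|x\|\le1$,
\[
\int_0^\infty t^4e^{-2\sigma t}\|B^*T(t)x\|^2\,dt\le C\sigma^{2\alpha-4}\int_\R\|(\sigma+i\lambda-A)^{-1}x\|^2\,d\lambda\le C\sigma^{2\alpha-5}.
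\]
With $\sigma=1/L$ and H\"older's inequality we get $\int_L^{2L}\|B^*T(t)x\|^q\,dt\le CL^{1-q\alpha}$ for $L\ge1$. This is summable over $L=2^k$, so the system is $L^p$-sISS.

Now suppose that $r_b>r_a^{2/q}$. Let $m\to\infty$ and $\lambda_m=\sqrt{m(m+1)}$. If $x\in X_m$ has spectrum in $[\lambda_m,\lambda_m+m^{1/3}]$, the inequality $m^2\|Vx/r\|^2\le\|\nabla Vx\|^2$ gives
\[
\|D^*x\|^2\le C\int_{S^2}(r^{-2}-1)|Vx|^2\le Cm^{-2/3}\|x\|^2.
\]
Let $|z-i\lambda_m|=1/2$. Then $(z-iH)^{-1}$ has norm at most $2$ on $X_m$, and norm $O(m^{-1/3})$ on the orthogonal complement of these vectors. So $\|DD^*(z-iH)^{-1}\|\to0$ on $X_m$, uniformly on this circle. Comparing Riesz projections, we see that for large $m$ the operator $A$ has an eigenvalue $z_m$ inside the circle, with a unit eigenvector $x=(w,v)\in X_m$.

We have $v=z_mw$ and $\Delta v=(z_m^2+az_m)v=(-m^2+O(m))v$. Hence $\|v\|\ge c$ and $\int(r^{-2}-1)|v|^2\le C/m$. Writing $v=y(s)e^{im\varphi}$, we conclude that $\sup_{[-\eps,\eps]}|y|\ge c$ for large $m$. We apply Lemma \ref{lem:ode} with $\ell=m$. Part (i), with $s_*=s_b+\eps$ and $s$ oriented towards $\supp b$, and part (ii), with $s_*=s_a$, give
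\[
\|B^*x\|\ge c_\eps r_b^me^{-Cm\eps},\qquad|\re z_m|=\|D^*x\|^2\le C_\eps r_a^{2m}e^{Cm\sqrt\eps}.
\]
Therefore
\[
\|B^*T(\cdot)x\|_{L^q}=\|B^*x\|\,(q|\re z_m|)^{-1/q}\ge c_\eps\big(r_br_a^{-2/q}e^{-C\sqrt\eps}\big)^m.
\]
For small $\eps$ this tends to infinity, so the system is not $L^p$-sISS.
\end{proof}

\section{Concluding remarks}

By \cite[Thm.~3.3]{NS}, Theorem \ref{thm:geo} implies that \eqref{eq:wave} is strongly integral input-to-state stable with respect to $L^\infty$ whenever $\{b\ne0\}$ is controlled. All positive results apply in particular to scalar inputs $u(t)b(y)$, while the negative ones use inputs with values in $L^2(M)$. Theorems \ref{thm:counter} and \ref{thm:sphere} together show how fragile sISS can be. A system that is $L^\infty$-sISS on the round sphere may lose $L^p$-sISS for every $p>1$ under an arbitrarily small smooth change of the metric, although the bound of Theorem \ref{thm:log} persists.

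Several questions are not settled here. We have not characterized Orlicz-space sISS of the unperturbed equation when only non-recurrent undamped geodesics meet the input region. Theorem \ref{thm:analytic} does not identify the best exponent, and Theorem \ref{thm:sphere} leaves out the case of equality. Manifolds with boundary and boundary inputs are not covered.

\end{document}
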